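# Exact Conditions for Decentralized Resilient Control of DC Microgrids and Other Linear Networks Under Unbounded FDI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Secondary controllers for DC microgrids have been designed against false data injection (FDI) attacks of ever faster growth, each under its own sufficient conditions. This letter determines when a resilient controller exists. The setting is a known linear time-invariant network with independent input directions, arbitrary noise-free local measurements, a common clock and unknown constant loads. A given set of input channels is attacked by signals of unknown amplitude within a known unbounded envelope. A group of stations is called *isolable* if the attacker can hide from it the actions of all the others. We prove that decentralized, locally Lipschitz protocols can achieve asymptotic regulation if and only if every isolable group sees the attacks on its own channels, and the other stations can stabilize whatever that group cannot see. The condition is independent of the envelope and can be checked with polynomially many arithmetic operations. When it holds, a linear protocol with unbounded time-varying gains gives exponential convergence. For an RLC microgrid model, it yields the exact communication requirement, and a three-converter grid that no such protocol can keep bounded using only the usual consensus errors.

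**Index Terms—** DC microgrids, decentralized control, fixed modes, resilient control, unbounded attacks.

## I. Introduction

The secondary layer of a DC microgrid restores voltage and shares load by adjusting one integrator in each converter. An attacker who writes to these integrators need not respect any amplitude limit. Zuo et al. [2] treated unbounded injections with bounded derivatives. Wang et al. [1] replaced this restriction by an envelope $\kappa t^\gamma$, and later work considers exponential envelopes [3] and nonlinear converter models [4]. Each of these papers fixes a model and a protocol and reports uniformly ultimately bounded (UUB) errors. They leave open which networks, with which sensors and links, can be defended at all.

Two extreme cases are classical. For a single controller with all sensors, the obstruction is an attack that leaves the measurements unchanged. This is the subject of strong detectability [5], undetectable attacks [6] and almost disturbance decoupling [7]. For several stations and no attack, the obstructions are fixed modes [8]. Signaling through the plant and time-varying feedback [9], [10] remove all but the quotient fixed modes [11]. Recent distributed observers and controllers [12], [13] rely on a communication network for exchanging estimates.

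Combining the two classical conditions does not answer the question, because an input attack also jams the signals that stations send through the plant. To our knowledge, no exact condition is available for general measurements and a general set of attacked inputs. For the linear networks of Section II, this letter contributes:

i) a necessary and sufficient condition for decentralized asymptotic regulation under any known unbounded envelope, with a finite test and the best achievable decay rate;

ii) a linear time-varying protocol that succeeds whenever the condition holds, and a converse that covers nonlinear and adaptive protocols;

iii) an exact replacement for the spanning tree assumption of [1], for a microgrid with filter and line dynamics.

The construction borrows three ideas. Signaling by small oscillations appears in vibrational control [14] and in power talk [15]. High-gain rejection and differentiation are standard in almost disturbance decoupling [7]. Lemma 1 is a perturbation argument in the style of Levinson's asymptotic theory [16].

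## II. Attack-Resilient Controller Design

Consider $N$ control stations acting on the network

$$
\dot x=Ax+\sum_{i=1}^N B_iu_i+E\delta,\qquad y_i=C_ix. \tag{1}
$$

Here $x=(\varepsilon,w)$, where $\varepsilon\in\mathbb R^n$ is the deviation of the whole physical state from the desired operating point, and $w\in\mathbb R^q$ contains unknown constant loads. Thus $A=\operatorname{diag}(A_0,0)$, and the $w$-rows of $B=[B_1\ \cdots\ B_N]$ vanish. Write $\Pi x=(\varepsilon,0)$. The matrix $E=BJ$ consists of the columns of $B$ that are exposed to attack, so an exposed channel receives $u_a+\delta_a$, as in [1].

The dimensions of $u_i$ and $y_i$ are arbitrary. A communication link from $j$ to $i$ is included in (1) as a state $\dot s=-s+u_{ji}$, driven by $j$ and measured by $i$. For $U\subset\{1,\dots,N\}$, let $\bar U$ be its complement. The symbols $B_U,E_U,C_U,u_U,y_U$ collect the channels of the stations in $U$. For a space $\mathcal K$ of row vectors, $\mathcal K^\perp$ is their common kernel.

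***Assumption 1:*** A continuous nondecreasing envelope $\rho\ge1$ with $\rho(t)\to\infty$ is known. An attack is *admissible* if it is measurable and $\|\delta\|_\rho=\operatorname{ess\,sup}|\delta(t)|/\rho(t)$ is finite. This norm is unknown.

The choice $\rho=1+t^\gamma$ covers the attacks in [1].

***Assumption 2:*** The matrices in (1) are known, and $B$ has full column rank.

The rank condition holds whenever each input drives its own integrator. A *protocol* is a family of finite-dimensional controllers

$$
\dot\xi_i=f_i(t,\xi_i,y_i),\qquad u_i=h_i(t,\xi_i,y_i), \tag{2}
$$

with fixed initial states. The maps $f_i,h_i$ are continuous, and locally Lipschitz in $(\xi_i,y_i)$, on a relatively open domain.

***Definition 1 (Attack-Resilient Control Problem):*** A protocol is *bounding* if, for every $x(0)$ and every admissible attack, the solution exists on $[0,\infty)$ and $\varepsilon$ is bounded. For $\alpha\ge0$, it is *$\alpha$-resilient* if in addition $e^{\alpha t}\varepsilon(t)\to0$.

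Let $\mathcal V_U$ be the largest subspace $\mathcal V\subset\ker C_U$ with $A\mathcal V\subset\mathcal V+\operatorname{im}E$. It exists, and there is a matrix $F$ with $(A+EF)\mathcal V_U\subset\mathcal V_U$ [17, Ch. 4]. These are the states that the attacker can hide from $U$. For $U=\emptyset$, $\mathcal V_U$ is the whole space.

***Definition 2:*** A group $U$ is *isolable* if $\operatorname{im}B_{\bar U}\subset\mathcal V_U$. A solution of (1) with locally integrable inputs is *$U$-silent* if $u_U\equiv0$ and $y_U\equiv0$.

Thus $U$ is isolable when the attacker can solve a disturbance decoupling problem in which the other stations are the disturbance. The empty group and the full group are always isolable.

If $U$ is isolable, every $U$-silent solution stays in $\mathcal V_U$. Indeed, let $\mathcal S\subset\ker C_U$ be spanned by $\mathcal V_U$ and the values $x(t)$. Then $Ax=\dot x-B_{\bar U}u_{\bar U}-E\delta\in\mathcal S+\operatorname{im}E$ for almost all $t$, and hence for all $t$. Maximality gives $\mathcal S=\mathcal V_U$.

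***Theorem 1:*** Let Assumptions 1 and 2 hold and let $\alpha\ge0$. The following are equivalent.

**(a)** Some protocol (2) is $\alpha$-resilient.

**(b)** Every isolable group $U$ satisfies:

- **(C1)** $E_Ud\in\mathcal V_U$ implies $d=0$;
- **(C2)** every point of $\mathcal V_U$ starts a $U$-silent solution with $e^{\alpha t}\varepsilon(t)\to0$.

**(c)** For some $\beta>\alpha$, a linear protocol (2) with smooth time-varying coefficients gives $\varepsilon(t)=O(e^{-\beta t})$ for every initial state and every admissible attack.

Moreover, if some protocol is bounding, then every isolable $U$ satisfies (C1), and every point of $\mathcal V_U$ starts a bounded $U$-silent solution.

Constants in $O(\cdot)$ may depend on the initial state and the attack. The design repeatedly replaces an ideal signal by a fast estimate. The following lemma shows that, with growing gains, this preserves the decay rate.

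***Lemma 1:*** Let $\mathbf A(t)$ and $m(t)\ge1$ be continuous, and let $\mathbf E,H$ be constant. Suppose that $Hp=O(e^{-\beta t})$ for every solution of $\dot p=\mathbf Ap+\mathbf E\delta$ and every admissible $\delta$. Then there are smooth functions $K>0$ and $0<\eta\le1$, with $\eta$ nonincreasing, that have the following property. If $\delta$ is admissible, $k$ is continuous with $|\int_0^t(k-K)|\le1$ for all $t$, and locally absolutely continuous $p,e$ satisfy

$$
\begin{aligned}
|\dot p-\mathbf Ap-\mathbf E\delta|&\le m\,(|e|+\eta|p|),\\
|\dot e+ke|&\le m\,(|p|+|e|+|\delta|)
\end{aligned}\tag{3}
$$

almost everywhere, then $|Hp|+|e|+\eta|p|=O(e^{-\beta t})$.

***Proof:*** Replacing $e$ by $e\exp\int_0^t(k-K)$ and $m$ by $8m$, we may assume $k=K$. Define $\Lambda$ by $\Lambda(0)=1$ and

$$
\dot\Lambda=(\|\mathbf A\|+2m)\Lambda+(\|\mathbf E\|+m)\rho .
$$

For any $K>0$ and $\eta\le1$, comparison in (3) gives $|p|+|e|=O(\Lambda)$. The function $\Lambda$ does not depend on $K$ or $\eta$.

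Let $\Phi$ be the fundamental matrix of $\mathbf A$. Choose a smooth $\psi$ with $0<\psi\le e^{-\beta t}$ and $\int_0^\infty\|\Phi^{-1}\|m\psi<\infty$. Then choose $K$ and $\eta$ of the stated kind with

$$
K\psi\ge m(\Lambda+\rho)+|\dot\psi|,\qquad \eta\Lambda\le\psi .
$$

For all large constants $M$, (3) gives $\frac{d}{dt}|e|\le-K|e|+M(K\psi+\dot\psi)$. Taking also $M\psi(0)\ge|e(0)|$ yields $|e|\le M\psi$. Hence $|e|+\eta|p|=O(\psi)$, and the residual $r=\dot p-\mathbf Ap-\mathbf E\delta$ is $O(m\psi)$.

Finally, $p=p^0+\Phi(t)\int_0^t\Phi^{-1}r$, where $p^0$ solves the unperturbed equation. The integral is bounded, while $Hp^0$ and $H\Phi$ are $O(e^{-\beta t})$ by hypothesis. ∎

***Proof of Theorem 1:*** Clearly (c) implies (a). Step 1 proves that (a) implies (b), together with the last assertion. Steps 2–5 prove that (b) implies (c).

**Step 1: Necessity.** The attacker will mask all outside influence on $U$. The difficulty is to keep this attack admissible, since the other stations may react with very large signals.

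Take a bounding protocol. The pairs $(x(0),\delta)$ form a Banach space under the norm $\max\{|x(0)|,\|\delta\|_\rho\}$. Solutions depend continuously on this pair on compact time intervals. Therefore the sets on which $\sup_t|x(t)|\le b$, for $b\in\mathbb N$, are closed, and they cover the space. By Baire's theorem, one of them contains a closed ball of radius $r>0$. Fix this $b$, and mark the signals belonging to the center of the ball by a superscript $0$.

Let $U$ be isolable, with $F$ as above. Take $x_*\in\mathcal V_U$ and $d$ with $Ed\in\mathcal V_U$, where $|x_*|\le r$ and $|d|\le r/4$. Run the closed loop from $x^0(0)+x_*$ under the feedback attack

$$
\delta=\delta^0+F\tilde x+\rho d,\qquad \tilde x=x-x^0. \tag{4}
$$

If $\tilde x\in\mathcal V_U$ and $\xi_U=\xi_U^0$, then $y_U=y_U^0$, $u_U=u_U^0$, $\dot\xi_U=\dot\xi_U^0$, and

$$
\dot{\tilde x}=(A+EF)\tilde x+B_{\bar U}(u_{\bar U}-u^0_{\bar U})+\rho Ed\in\mathcal V_U. \tag{5}
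$$

By uniqueness of solutions, these relations hold throughout the interval of existence.

Choose $T$ with $2b\|F\|\le r\rho(T)/4$. For small $(x_*,d)$, continuous dependence shows that the solution exists on $[0,T]$ and satisfies $|F\tilde x|\le r/4$ there. Let $\tau>T$ be the supremum of the times up to which it exists and obeys $|\delta-\delta^0|\le r\rho$.

Suppose $\tau<\infty$. The attack equal to (4) before $\tau$ and to $\delta^0$ afterwards gives a point of the ball. Its solution is global, has $|x|\le b$, and agrees with ours before $\tau$. So our solution continues past $\tau$, and $|\tilde x(\tau)|\le2b$. The continuous function $|F\tilde x+\rho d|/\rho$ is then at most $r/2$ at $\tau$, which contradicts the definition of $\tau$. Hence $\tau=\infty$, the attack (4) is admissible, and $|\tilde x|\le2b$ for all time.

With $d=0$, $\tilde x$ is a bounded $U$-silent solution starting at $x_*$. If the protocol is $\alpha$-resilient, then also $e^{\alpha t}\Pi\tilde x\to0$, because both attacks are admissible. Scaling extends these conclusions to all of $\mathcal V_U$.

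If (C1) fails, take $x_*=0$ and a small $d\ne0$ supported on the channels of $U$, with $Ed\in\mathcal V_U$. Let $B_U^+$ be the rows belonging to $U$ in a left inverse of $B$. By (5),

$$
\tfrac{d}{dt}B_U^+\tilde x=O(1)+\rho\,B_U^+Ed,\qquad B_U^+Ed\ne0 .
$$

Since $\rho\to\infty$, this contradicts the boundedness of $\tilde x$.

**Step 2: What each station can learn.** A *pattern* assigns to station $i$ a row space $\mathcal K_i$ and a set $U_i\ni i$. Informally, $i$ knows $cx$ for $c\in\mathcal K_i$ and hears the stations in $U_i$. Start with $\mathcal K_i$ equal to the row space of $C_i$ and $U_i=\{i\}$. Apply the following moves, one at a time, until none enlarges the pattern.

- **Signal:** if $\mathcal K_iB_j\neq0$, add $j$ to $U_i$.
- **Share:** if $j\in U_i$ and $c\in\mathcal K_j$, add $c$ to $\mathcal K_i$.
- **Differentiate:** if $c\in\mathcal K_i$, $cE=0$ and $cB_{\bar U_i}=0$, add $cA$ to $\mathcal K_i$.

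There are at most $N^2+N(n+q)$ moves. Until Step 5, $(\mathcal K_i,U_i)$ denotes the final pattern. In it, $j\in U_i$ implies $\mathcal K_j\subset\mathcal K_i$, and therefore $U_j\subset U_i$. Also $\mathcal K_iB_{\bar U_i}=0$. We claim that

$$
\mathcal K_i^\perp=\mathcal V_{U_i}. \tag{6}
$$

The space $\mathcal K_i$ contains the rows of $C_{U_i}$, and it contains $cA$ whenever $c\in\mathcal K_i$ and $cE=0$. Equivalently, $\mathcal K_i^\perp\subset\ker C_{U_i}$ and $A\mathcal K_i^\perp\subset\mathcal K_i^\perp+\operatorname{im}E$. Thus $\mathcal K_i^\perp\subset\mathcal V_{U_i}$.

Conversely, the initial rows of all stations in $U_i$ annihilate $\mathcal V_{U_i}$. Sharing preserves this property, because $U_j\subset U_i$ for $j\in U_i$. Differentiation preserves it, because $cA\mathcal V_{U_i}\subset c(\mathcal V_{U_i}+\operatorname{im}E)=0$. This proves (6). In particular, each $U_i$ is isolable.

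**Step 3: A nominal feedback.** By (6) and (C1), each exposed channel $a$ of station $i$ has a row $c_a\in\mathcal K_i$ such that $c_aE_{U_i}$ is the unit row of channel $a$. Also $c_aE_{\bar U_i}=0$. Stack these rows into $\Gamma$, so that $\Gamma E=I$, and put

$$
\hat A=A-E\Gamma A .
$$

The $w$-rows and $w$-columns of $\hat A$ vanish. For $c\in\mathcal K_i$, the row $c'=c-cE\Gamma$ lies in $\mathcal K_i$, because $cE$ involves only channels of $U_i$. Since $c'E=0$, we have $c\hat A=c'A\in\mathcal K_i$. So every $\mathcal K_i^\perp$ is $\hat A$-invariant.

Call $U$ *closed* if $U_i\subset U$ for all $i\in U$. For closed $U$,

$$
\mathcal V_U=\bigcap_{i\in U}\mathcal K_i^\perp. \tag{7}
$$

Indeed, the right side is an $\hat A$-invariant subspace of $\ker C_U$, so it lies in $\mathcal V_U$. The other inclusion follows from $\mathcal V_U\subset\mathcal V_{U_i}$. Hence closed groups are isolable.

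For closed $U$, set $\mathcal Z_U=\mathcal V_U\cap\operatorname{im}\Pi$. Then (C2) is equivalent to

$$
\Pi\mathcal V_U\subset\mathcal V_U
\quad\text{and}\quad
\big((\hat A+\alpha I)|_{\mathcal Z_U},\,B_{\bar U}\big)\text{ is stabilizable}. \tag{8}
$$

To see this, recall that a $U$-silent solution stays in $\mathcal V_U$. For each exposed channel $a$ of $U$, it has $c_ax\equiv0$ and hence $\delta_a=-c_aAx$. It therefore solves $\dot x=\hat Ax+B_{\bar U}v$ for some $v$. Conversely, each solution of this equation that starts in $\mathcal V_U$ is $U$-silent. If (C2) holds, the limit $(0,w)$ belongs to $\mathcal V_U$, which gives the first part of (8). Initial states in $\mathcal Z_U$ give the second part. If (8) holds, a stabilizing feedback of $\Pi x$ gives (C2).

Applying (8) to the closed group $U_i$ shows that $\mathcal K_i\Pi\subset\mathcal K_i$.

Partition the stations into classes $S_1,\dots,S_h$ with equal sets $U_i$, ordered by nondecreasing $|U_i|$. The stations in $S_l$ have a common row space $\mathcal K_{(l)}$. The groups $W_0=\emptyset$ and $W_l=S_1\cup\dots\cup S_l$ are closed. With $\mathcal Z_l=\mathcal Z_{W_l}$, (7) gives

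$$
\mathcal Z_0=\operatorname{im}\Pi,\qquad
\mathcal Z_l=\mathcal Z_{l-1}\cap\mathcal K_{(l)}^\perp,\qquad
\operatorname{im}B_{S_l}\subset\mathcal Z_{l-1}.
$$

Among the stations outside $W_{l-1}$, only those in $S_l$ act on $\mathcal Z_{l-1}/\mathcal Z_l$. By (8), there is a feedback $L_l$ on $\mathcal Z_{l-1}$, vanishing on $\mathcal Z_l$, that places the spectrum of $\hat A+B_{S_l}L_l$ on this quotient in $\operatorname{Re}\lambda<-\alpha$. Extend $L_l$ to the whole space so that it vanishes on $\mathcal K_{(l)}^\perp$, and replace it by $L_l\Pi$. Its rows lie in $\mathcal K_{(l)}$. Let $L$ collect these feedbacks.

The map $B_{S_j}L_j$ vanishes on $\mathcal Z_l$ if $j\le l$, and has range in $\mathcal Z_l$ if $j>l$. So $\hat A+BL$ is block triangular along $\mathcal Z_0\supset\dots\supset\mathcal Z_h$, with the quotient spectra just assigned. On $\mathcal Z_h$ it equals $\hat A$, whose spectrum there lies in $\operatorname{Re}\lambda<-\alpha$ by (8) for the full group. Consequently, for some $\beta>\alpha$,

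$$
\Pi e^{(\hat A+BL)t}=O(e^{-\beta t}). \tag{9}
$$

**Step 4: Rejecting the attack with the final pattern.** Call a pattern *successful* if there is a controller

$$
\dot\xi_i=\sum_{j\in U_i}P_{ij}(t)\xi_j+Q_i(t)x,\qquad u_i=T_i(t)\xi_i, \tag{10}
$$

with smooth coefficients and with the rows of $Q_i(t)$ in $\mathcal K_i$, that gives $\varepsilon=O(e^{-\beta t})$ for all $(x(0),\xi(0))$ and all admissible attacks.

To show that the final pattern is successful, first set

$$
\dot z=\Gamma BLx,\qquad u=Lx-K(t)J(\Gamma x-z). \tag{11}
$$

The station $i$ that owns channel $a$ stores $z_a$. It can do so because $c_aBL\in\mathcal K_i$. With $e=\Gamma x-z$ and $p=x-Ee$, direct calculation gives

$$
\dot p=(\hat A+BL)(p+Ee),\qquad
\dot e=-Ke+\Gamma A(p+Ee)+\delta .
$$

By (9) and Lemma 1, a suitable $K$ gives $\varepsilon=O(e^{-\beta t})$.

To obtain the form (10), rename $p=(x,z)$ and write the input in (11) as $M(t)p$. Replace it by $u=\mu$, where $\dot\mu=K'(Mp-\mu)$. The error $e=\mu-Mp$ adds $Be$ to $\dot x$ and obeys $\dot e=-K'e-\frac{d}{dt}(Mp)$. Thus (3) holds with an $m$ independent of $K'$, and Lemma 1 supplies $K'$.

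**Step 5: Undoing the moves.** We show that if a pattern is successful after a move, it is successful before it. Write the successful closed loop as $\dot p=\mathbf A(t)p+\mathbf E\delta$, with $p=(x,\xi)$. In each case, an unavailable scalar signal $\sigma$ in the equation for $\dot\xi_i$ is replaced by an estimate $\hat\sigma=\sigma+e$. The existing coefficients are kept. This adds a term $\mathbf G(t)e$ to $\dot p$, where $\mathbf G$ does not depend on the new gains.

*Share.* Here $\sigma=cx$. Station $j$ adds the state $\dot{\hat\sigma}=K(cx-\hat\sigma)$. Station $i$ may read it, since $j\in U_i$.

*Differentiate.* Here $\sigma=cAx$. Station $i$ adds a state $\nu$ and uses

$$
\hat\sigma=\nu+Kcx,\qquad \dot\nu=-K\hat\sigma-\dot Kcx-KcBu .
$$

The signal $cBu=\sum_{j\in U_i}cB_jT_j\xi_j$ is available to it. Since $cE=0$, we get $\dot{\hat\sigma}=K(\sigma-\hat\sigma)$.

In both cases $\dot e=-Ke-\dot\sigma$, and $\sigma$ is a fixed linear function of $p$. Hence (3) holds with an $m$ independent of $K$, and Lemma 1 applies.

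*Signal.* Station $i$ must stop reading $\xi_j$, where $j\ne i$. Choose $c\in\mathcal K_i$ and $d$ with $cB_jd=1$. Let $\sigma$ be one coordinate of $\xi_j$, and define

$$
\theta=\int_0^t\frac{2K}{\eta},\qquad g=\eta\sin\theta,\qquad \chi=\cos\theta,\qquad k=\chi\dot g .
$$

Station $j$ adds $\dot g\,\sigma d$ to its input. Station $i$ adds a state $\nu$ and uses

$$
\hat\sigma=\nu+\chi\,cx,\qquad \dot\nu=-\dot\chi\,cx-k\hat\sigma. \tag{12}
$$

Let $T\xi$ denote the inputs before this addition. Then

$$
\dot e=-ke+\chi\,c(Ax+BT\xi+E\delta)-\dot\sigma. \tag{13}
$$

Put $\mathbf b=(B_jd,0)$ and $\tilde p=p-g\sigma\mathbf b$. The large term containing $\dot g$ cancels, leaving

$$
\dot{\tilde p}=\mathbf A\tilde p+\mathbf E\delta+\mathbf Ge+g\,(\sigma\mathbf A\mathbf b-\dot\sigma\,\mathbf b). \tag{14}
$$

Here $\sigma$ is also a coordinate of $\tilde p$, and $\dot\sigma$ is the corresponding coordinate of $\mathbf Ap$. Moreover, $|g|\le\eta$ and $|p|\le(1+|\mathbf b|)|\tilde p|$. So (13) and (14) give (3) for $(\tilde p,e)$, with an $m$ independent of $K$ and $\eta$. Finally,

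$$
k-K=\tfrac14\tfrac{d}{dt}(\eta\sin2\theta)+\tfrac14\dot\eta\sin2\theta .
$$

Since $0<\eta\le1$ is nonincreasing, $|\int_0^t(k-K)|\le\frac12$. Lemma 1 supplies $K$ and $\eta$. As $p-\tilde p=O(\eta|\tilde p|)$, it gives $\varepsilon=O(e^{-\beta t})$.

This replacement adds no state to station $j$ and no new use of $\xi_j$ at station $i$. Repeating it for each coordinate of $\xi_j$ removes $j$ from $U_i$.

Undoing all moves in reverse order shows that the initial pattern is successful. For that pattern, (10) uses only $\xi_i$ and $y_i$ at station $i$. This proves (c). ∎

***Corollary 1:*** Under Assumptions 1 and 2, the existence of an $\alpha$-resilient protocol does not depend on $\rho$. It can be decided with polynomially many arithmetic operations and comparisons. If a $0$-resilient protocol exists, the achievable rates are exactly $0\le\alpha<-\max\operatorname{Re}\lambda$. Here $\lambda$ ranges over the uncontrollable eigenvalues of the pairs $(\hat A|_{\mathcal Z_l},B_{\bar W_l})$, $0\le l\le h$, and every rate is achievable if there are none.

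***Proof:*** Condition (b) does not involve $\rho$. The construction uses only (C1) for $U_1,\dots,U_N$, the first part of (8) for these groups, and the second part of (8) for $W_0,\dots,W_h$. Each of these is also necessary. They are decided by the moves of Step 2, rank computations and Routh–Hurwitz tests. Only the last condition depends on $\alpha$. ∎

***Remark 1:*** Take $q=0$ and $\alpha=0$. For $N=1$, condition (b) is stabilizability together with strong detectability [5]. With no exposed channel, it is the absence of unstable quotient fixed modes [11].

***Remark 2:*** The theorem concerns feasibility. Unlike the protocol in [1], the construction needs the exact model and a common clock. Its gains grow without bound, and its inputs and states may do so too. No claim is made about overshoot, noise, delay or saturation. The conditions stated for bounding protocols are necessary, but we do not decide boundedness when only modes on the imaginary axis obstruct convergence.

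## III. Validation and Results

The three case studies below are exact calculations.

### A. Two attacks that can each be rejected, but not together

Consider

$$
\dot x_1=u_1,\qquad \dot x_2=x_1+u_{2a}+\delta_a,\qquad \dot x_3=-x_3+u_{2b}+\delta_b,
$$

with $\varepsilon=x$, $y_1=x$ and $y_2=x_2$. Station 2 owns both $u_{2a}$ and $u_{2b}$. The empty and full groups satisfy (C1) and (C2), and $\{1\}$ is not isolable. It remains to examine $U=\{2\}$, with $\alpha=0$.

If only $\delta_b$ is present, $\mathcal V_U$ is the $x_3$-axis and $U$ is not isolable. If only $\delta_a$ is present, $\mathcal V_U=\{x_2=0\}$, and $U$ is isolable but satisfies both conditions. So either attack can be rejected.

If both are present, $U$ is isolable and violates (C1). No protocol is bounding, although station 1 measures the entire state. The attacker uses $\delta_a$ to erase what station 1 signals about $\delta_b$.

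### B. The communication a microgrid needs

Consider $N\ge2$ converters on a connected network with incidence matrix $\mathcal D$:

$$
\begin{aligned}
\dot\Theta_i&=u_i+\delta_i,\\
L_i^{\rm f}\dot I_i&=\Theta_i-R_i^{\rm vir}I_i-V_i,\\
C_i^{\rm f}\dot V_i&=I_i-G_iV_i-w_i-(\mathcal D\iota)_i,\\
\ell_e\dot\iota_e&=(\mathcal D^TV)_e-r_e\iota_e .
\end{aligned}\tag{15}
$$

Here $\Theta_i$ is the droop reference, $\iota_e$ is a line current, and $w_i$ is an unknown constant load current. The conductances $G_i$ are nonnegative and the other circuit parameters are positive. The objective is $V_1=V_{\rm ref}$ and $R_i^{\rm vir}I_i=\phi$ for a common value $\phi$.

For each $w$ there is exactly one such equilibrium. Indeed, the homogeneous equations are $V_1=0$ and $(YV)_i=\phi/R_i^{\rm vir}$, where $Y$ is the conductance matrix. If $\phi>0$, the maximum principle gives $V_i>0$ for $i\ne1$, and then $(YV)_1<0$, a contradiction. The case $\phi<0$ is symmetric, so $\phi=0$ and $V=0$. Let $\varepsilon$ be the deviation from this equilibrium. After subtracting the known equilibrium for $w=0$, we may take $V_{\rm ref}=0$, and the model has the form (1).

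***Corollary 2:*** In (15), let the circuit parameters be known and all converter inputs be attacked as in Assumption 1. Suppose every converter measures $I_i$, and those in a set $\mathcal T\ni1$ also measure $V_i$. Add any digraph of unattacked links. A $0$-resilient protocol exists if and only if every converter outside $\mathcal T$ is reachable from $\mathcal T$ along links. Without the attack, no links are needed for any such $\mathcal T$.

***Proof:*** Suppose the set $U$ of unreachable converters outside $\mathcal T$ is nonempty. No link enters it from outside. Consider the subspace on which $I_i=0$ and $\Theta_i=V_i$ for $i\in U$, and all link states read by $U$ vanish. The attack $\delta_i=\dot V_i$ makes it invariant, and it contains $\operatorname{im}B_{\bar U}$. So $U$ is isolable.

This subspace contains the state with zero physical variables and $w_i=1/R_i^{\rm vir}$ for all $i$, whose operating point has $\phi=1$. A $U$-silent solution has $I_U\equiv0$ and cannot converge to that point. Hence (C2) fails.

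Now assume reachability, and let $U\ne\emptyset$ be isolable. No link enters $U$ from outside, because $C_UB_{\bar U}=0$. Thus $U$ meets $\mathcal T$. Suppose $\bar U\neq\emptyset$. Since $\operatorname{im}E_{\bar U}\subset\mathcal V_U$, we may set the rows of $F$ belonging to $\bar U$ to zero. Let $b$ be the sum of the $\Theta_j$-directions for $j\notin U$. For large $\lambda>0$, the vector $(\lambda I-A-EF)^{-1}b$ lies in $\mathcal V_U$. It has $w=0$, $I_U=0$, and $\Theta_j=1/\lambda$ for $j\notin U$. Its voltages satisfy

$$
\big[\mathcal D\operatorname{diag}(\ell_e\lambda+r_e)^{-1}\mathcal D^T+\operatorname{diag}(C_i^{\rm f}\lambda+G_i+\pi_i)\big]V=\pi/\lambda,
$$

where $\pi_i=(L_i^{\rm f}\lambda+R_i^{\rm vir})^{-1}$ outside $U$ and $\pi_i=0$ in $U$. The matrix is an irreducible nonsingular M-matrix, so every $V_i$ is positive. This contradicts $V_i=0$ on $U\cap\mathcal T$. Only the empty and full groups are therefore isolable.

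For the empty group, (C2) holds because each $\Theta_i$ can be driven to its equilibrium value, and the remaining circuit is asymptotically stable.

For the full group, $I\equiv0$ forces $\Theta=V$ on $\mathcal V_U$, which gives (C1). Along a silent solution, $(V,\iota)$ follows a passive network with bus 1 grounded and constant loads. This network is asymptotically stable, since zero dissipation forces $\iota\equiv0$ and then $V\equiv0$. The limit is an equilibrium with $V_1=0$ and $I=0$. By uniqueness it is the operating point, which gives (C2).

Without the attack, $F$ is absent. The vector used above then has $\Theta_U=I_U=0$, and hence $V_U=0$. The same contradiction excludes every nonempty proper $U$, whatever the links. The empty and full groups are treated as before. ∎

### C. Comparison with consensus-error protocols

The protocol in [1] uses only the signals

$$
\zeta_i=\sum_ja_{ij}\big(V_j+R_j^{\rm vir}I_j-V_i-R_i^{\rm vir}I_i\big)+g_i(V_{\rm ref}-V_i),
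$$

where $a_{ij}$ are communication weights and $g_i$ are pinning gains. It is analyzed there without line dynamics.

Take (15) on the path 1–2–3, with $C_i^{\rm f}=1$ mF, $\ell_e=1$ mH, $r_e=0.1\ \Omega$, $G_i=0$ and $R^{\rm vir}=(4,4,1)\ \Omega$. Pin only converter 1. The weights $a_{ij}$ and the inductances $L_i^{\rm f}$ are arbitrary.

Measure time in milliseconds. We seek a solution proportional to $e^{\lambda t}$, with $u=0$ and $w=0$, whose amplitudes satisfy $V_1=0$ and $V_i+R_i^{\rm vir}I_i=4$. Such a solution has $\zeta\equiv0$. With $Z=\lambda+0.1$, the equations of buses 1 and 2 give

$$
V_2=-Z,\qquad V_3=-Z\big(3+Z(\lambda+\tfrac14)\big).
$$

The equation of bus 3 becomes

$$
\lambda^4+1.45\lambda^3+4.51\lambda^2+3.7125\lambda+6.3275=0,
$$

and the first two lines of (15) determine $\Theta$ and $\delta$. The first column of the Routh array has signs $+,+,+,-,+$, so two roots have positive real part.

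With $y=\zeta$, the full group therefore has an unbounded silent solution. Either (C1) fails, or it forces $\delta=Fx$ on silent solutions, so that no other silent solution has the same initial state. In both cases Theorem 1 excludes a bounding protocol. For every envelope in Assumption 1, however slowly it grows, no protocol (2) driven only by $\zeta$ is bounding, even if a single controller receives all three signals.

On the same grid, let each converter use its own $V_i$ and $I_i$ separately. Corollary 2 and Theorem 1 then give exponential voltage regulation and exact proportional sharing, for any known envelope and with no links.

## IV. Conclusion

For known linear networks with independent inputs and noise-free measurements, this letter has characterized decentralized asymptotic regulation under input attacks within a known unbounded envelope. The growth of the envelope affects the gains but not solvability. Solvability is decided by the groups of stations that the attacker can isolate: each must see the attacks on its own channels, and the others must be able to stabilize what it cannot see. For the microgrid model studied, this determines which links are needed, and shows that reducing the measurements to consensus errors can make a defensible grid indefensible.
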